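\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{A}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\var{var}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\tran}{^{\top}}

\title{\textbf{A Short Proof of the Optimal Chernoff Bound for Finite State Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the Chernoff bound of Moulos and Anantharam for sums $\sum_{k=1}^n f(X_k)$ along a finite state Markov chain, a bound which combines the exact large deviations rate with a constant prefactor. The difficulty lies in controlling the Perron-Frobenius eigenvector of the tilted transition matrix uniformly in the tilt. We do this for each tilt separately, by following a single path to a well chosen state, with no perturbation theory, limiting matrix or differentiation. The hypotheses, the rate and the prefactor are those of the original theorem, and the prefactor now comes with an explicit estimate. The same path also gives the accompanying Hoeffding bound and uniform multiplicative ergodic theorem, and shows that one of the two structural assumptions can be dropped from the Chernoff bound if the prefactor is changed.
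\end{abstract}

\section{Introduction}

Let $P$ be an irreducible stochastic matrix on a finite set $S$, with stationary distribution $\pi$, and let $\Pr_q$ be the law of the Markov chain $(X_k)_{k \ge 0}$ that starts from the distribution $q$ and moves according to $P$. For a function $f : S \to \mathbb{R}$ write $Z_n := \sum_{k=1}^n f(X_k)$ and $\pi(f) := \sum_x \pi(x) f(x)$. We are concerned with upper bounds, valid for every $n \ge 1$, on the tail probability
\[
\Pr_q (Z_n \ge n \mu), ~\text{for}~ \mu \ge \pi(f).
\]
\citet{MA19} found such a bound with the best possible exponent, and \citet{Moulos19,Moulos20} used bounds of this kind to analyze Markovian bandits. Our aim is to show that their theorem follows in a few lines from the Perron-Frobenius eigenvalue equation.

\subsection{Chernoff Bound}

Let $\rho(\theta)$ be the Perron-Frobenius eigenvalue of the tilted matrix $\tilde{P}_\theta(x,y) := P(x,y) e^{\theta f(y)}$, and let $v_\theta$ be a corresponding positive right eigenvector. Set
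\[
\Lambda(\theta) := \log \rho(\theta), \qquad
\Lambda^*(\mu) := \sup_{\theta \in \mathbb{R}} \{\theta \mu - \Lambda(\theta)\}.
\]
The tilted matrices go back to \citet{Miller61}, and $\Lambda^*$ is the large deviations rate function of $Z_n/n$, see Theorem 3.1.2 of \citet{DZ98}. Finite sample bounds with this exponent were obtained by \citet{DLS81}, with a prefactor polynomial in $n$, and by \citet{WH17}, with a prefactor that varies with $\mu$. Lemma 3 of \citet{Moulos20} is also of the second kind. The prefactor of \citet{MA19} involves neither $n$ nor $\mu$. It is
\[
K_u := \sup_{\theta \ge 0} \, \max_{x,y \in S} \frac{v_\theta(x)}{v_\theta(y)},
\]
and the substance of their theorem is that it is finite under the two assumptions below, where $a := \min f$, $b := \max f$ and $S_b := \{x : f(x) = b\}$.
\begin{assumption}\label{as:1}
The restriction of $P$ to $S_b \times S_b$ is irreducible.
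\end{assumption}
\begin{assumption}\label{as:2}
Each state outside $S_b$ has a transition of positive probability into $S_b$.
\end{assumption}
As in their paper, the $1 \times 1$ zero matrix does not count as irreducible. Thus under A\ref{as:1} each state of $S_b$ has a transition into $S_b$.

Their proof that $K_u < \infty$ sends $\theta$ to infinity. It extends the Perron-Frobenius theorem to the possibly reducible limit of $e^{-\theta b} \tilde{P}_\theta$, and applies the implicit function theorem to show that $v_\theta$ is analytic and converges to a positive vector (their Lemmas 5, 6 and 10). The exponent is then identified through the mean parametrization and relative entropy rates, with a separate limit for $\mu = b$ (their Lemmas 2--4 and 7). The variant in \citet{Moulos19} works with the moment generating function, as we do, and it too rests on the uniform eigenvector bound.

We use none of these lemmas. Our tool is the classical one of comparing two entries of a Perron-Frobenius eigenvector along a path, see \citet{Schneider58} and Proposition 2 of \citet{DM15}. Along an arbitrary path the comparison can lose a factor $e^{\theta(b-a)}$ per step, which is useless for large $\theta$. What we add is a choice of the endpoint for which the loss is bounded independently of $\theta$. To state the outcome, let
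\[
s := |S|, \qquad
p := \min \{P(x,y) : P(x,y) > 0\}, \qquad
R := \frac{b-a}{b-c} \ge 1,
\]
where $c$ is the largest value of $f$ outside $S_b$. For constant $f$ we put $R := 1$.

\begin{theorem}\label{thm:Chernoff}
Suppose that the irreducible stochastic matrix $P$ and the function $f$ satisfy A\ref{as:1}--A\ref{as:2}. Then $K_u \le p^{-Rs}$, and for every initial distribution $q$ and every $n \ge 1$,
\[
\Pr_q (Z_n \ge n \mu) \le K_u e^{-n \Lambda^*(\mu)}, ~\text{for}~ \mu \ge \pi(f).
\]
\end{theorem}

This is Theorem 1 of \citet{MA19}, with the same constant $K_u$. The estimate $K_u \le p^{-Rs}$ takes the place of their statement $K_u < \infty$, and to our knowledge it is new.

\begin{remark}
If $P$ and $-f$ satisfy A\ref{as:1}--A\ref{as:2}, then the theorem applied to $-f$ bounds the lower tail, with prefactor $K_l := K_u(P,-f)$.
\end{remark}
\begin{remark}
With the prefactor $(2/p)^{Rs}$ in place of $K_u$, the tail bound holds under A\ref{as:1} alone. This is Proposition~\ref{prop:A1}.
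\end{remark}

\subsection{Hoeffding Bound}

Sub-Gaussian bounds for Markov chains are usually expressed through a spectral gap, as in \citet{Gillman93}, \citet{LP04} and \citet{FJS21}. \citet{Kachaiev26} recently gave a short proof of the last of these. Such bounds do not in general attain the rate $\Lambda^*$. \citet{MA19} instead weaken their Chernoff bound to a sub-Gaussian one, in terms of
\[
\sigma_u^2 := \sup_{\theta \ge 0} \Lambda''(\theta), \qquad
L_u := \sup_{\theta \ge 0} \, \max_{x,y \in S}
\left| \frac{d}{d\theta} \frac{v_\theta(x)}{v_\theta(y)} \right|.
\]
They obtain $L_u < \infty$ from a second analysis of the limiting matrix. The path that bounds $K_u$ also bounds $L_u$, so we recover their Theorem 2 as well.

\begin{theorem}\label{thm:Hoeffding}
In the setting of Theorem~\ref{thm:Chernoff}, let $f$ be nonconstant. Then $L_u \le 2s(b-a) p^{-2Rs}$, $0 < \sigma_u^2 < \infty$, and
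\[
\Pr_q (Z_n \ge n \mu) \le
K_u e^{-n \frac{(\mu - \pi(f))^2}{2 \sigma_u^2}} \le
K_u e^{-n \frac{2 (\mu - \pi(f))^2}{(b - a + 2 K_u L_u)^2}},
~\text{for}~ \mu \ge \pi(f).
\]
\end{theorem}

\subsection{Organization of Paper}

Section~\ref{sec:tilt} records the standard facts that we need about tilted matrices. Theorem~\ref{thm:Chernoff} is proved in Sections~\ref{sec:ratio} and~\ref{sec:proof}, and nothing after that point is needed for it. Section~\ref{sec:assumptions} examines the assumptions, Section~\ref{sec:Hoeffding} proves Theorem~\ref{thm:Hoeffding}, and Section~\ref{sec:ergodic} deduces the uniform multiplicative ergodic theorem.

\section{Exponential Tilts of Stochastic Matrices}\label{sec:tilt}

The Perron-Frobenius theorem \citep[Theorem 8.4.4]{HJ13} says that the spectral radius of an irreducible nonnegative matrix is a positive, algebraically simple eigenvalue, and that it has an eigenvector with positive entries. For $\tilde{P}_\theta$ the eigenvalue equation reads
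\begin{equation}\label{eq:eigen}
\rho(\theta) v_\theta(x) = \sum_y P(x,y) e^{\theta f(y)} v_\theta(y), ~\text{for}~ x \in S.
\end{equation}
Throughout we normalize $\max_x v_\theta(x) = 1$. Inequalities between vectors are entrywise, and $\one$ is the all ones vector. A \emph{path} with $m \ge 0$ steps is a sequence of states $x_0, \ldots, x_m$ with $P(x_{i-1}, x_i) > 0$ for $1 \le i \le m$. Summing over the paths with $n$ steps gives
\begin{equation}\label{eq:mgf}
\E_q \left[ e^{\theta Z_n} \right] = q\tran \tilde{P}_\theta^n \one.
\end{equation}

Negative tilts play no part in the upper tail. This follows from the well known inequality $\Lambda(\theta) \ge \theta \pi(f)$, see \citet{FK75}, whose proof we include.

\begin{lemma}\label{lem:Jensen}
If $\mu \ge \pi(f)$, then $\Lambda^*(\mu) = \sup_{\theta \ge 0} \{\theta \mu - \Lambda(\theta)\}$.
\end{lemma}
\begin{proof}
Taking logarithms in~\eqref{eq:eigen} and using Jensen's inequality,
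\[
\Lambda(\theta) + \log v_\theta(x) \ge \sum_y P(x,y) \left( \theta f(y) + \log v_\theta(y) \right).
\]
When we average over $x \sim \pi$ the terms $\log v_\theta$ cancel, leaving $\Lambda(\theta) \ge \theta \pi(f)$. So for $\theta < 0$ the quantity $\theta \mu - \Lambda(\theta)$ is at most $0$, which is its value at $\theta = 0$.
\end{proof}

\section{Optimal Chernoff Bound}

\subsection{A Uniform Bound on the Eigenvector}\label{sec:ratio}

We look for a state $z$ at which neither the eigenvector nor the weight $e^{\theta(f-b)}$ is small. If $z \in S_b$, the assumptions let us reach it through states of weight one. If $z \notin S_b$, then no state has a small weight, and any path to $z$ will serve.

\begin{proposition}\label{prop:ratio}
Under A\ref{as:1}--A\ref{as:2} we have $v_\theta(x) \ge p^{Rs}$ for all $\theta \ge 0$ and $x \in S$. That is, $K_u \le p^{-Rs}$.
\end{proposition}
\begin{proof}
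Adding a constant to $f$ does not change $v_\theta$, $S_b$ or $R$, so assume that $b = 0$. Fix $\theta \ge 0$ and write $\rho, v$ for $\rho(\theta), v_\theta$.

At a state $x$ with $v(x) = 1$, equation~\eqref{eq:eigen} expresses $\rho$ as an average of the products $e^{\theta f(y)} v(y)$. Hence $e^{\theta f(z)} v(z) \ge \rho$ for some state $z$, and neither factor exceeds $1$. At a state $x$ that minimizes $v$ over $S_b$, assumption A\ref{as:1} provides $y \in S_b$ with $P(x,y) \ge p$, and~\eqref{eq:eigen} gives $\rho v(x) \ge p v(y) \ge p v(x)$. Therefore
\begin{equation}\label{eq:z}
e^{\theta f(z)} \ge \rho, \qquad v(z) \ge \rho, \qquad \rho \ge p.
\end{equation}

From any state $x$ there is a path $x = x_0, \ldots, x_m = z$ with $m \le s-1$ and
\[
f(x_i) \ge R f(z), ~\text{for}~ 1 \le i \le m.
\]
Indeed, if $z \in S_b$, take a shortest path among those with $x_1, \ldots, x_m \in S_b$, which exist by A\ref{as:1}--A\ref{as:2}. If $z \notin S_b$, take any shortest path, since then $R f(z) \le R c = a$. By~\eqref{eq:z}, each step of this path has $\tilde{P}_\theta(x_{i-1}, x_i)/\rho \ge p \rho^{R-1} \ge p^R$. Keeping one term of the identity $v = \rho^{-m} \tilde{P}_\theta^m v$, we conclude that
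\begin{equation}\label{eq:path}
v(x) \ge \rho^{-m} \tilde{P}_\theta^m(x,z) \, v(z) \ge p^{Rm+1} \ge p^{Rs}. \qedhere
\end{equation}
\end{proof}

\subsection{Chernoff Bound}\label{sec:proof}

What remains is the argument of \citet{Chernoff52}.

\begin{proof}[Proof of Theorem~\ref{thm:Chernoff}]
Proposition~\ref{prop:ratio} gives $K_u \le p^{-Rs}$. For $\theta \ge 0$ we have $v_\theta \le \one \le K_u v_\theta$, so by~\eqref{eq:mgf}
\begin{equation}\label{eq:upper}
\E_q \left[ e^{\theta Z_n} \right] \le K_u \, q\tran \tilde{P}_\theta^n v_\theta
= K_u \, \rho(\theta)^n \, q\tran v_\theta \le K_u e^{n \Lambda(\theta)}.
\end{equation}
Markov's inequality now gives $\Pr_q(Z_n \ge n\mu) \le K_u e^{-n(\theta \mu - \Lambda(\theta))}$. Take the infimum over $\theta \ge 0$ and apply Lemma~\ref{lem:Jensen}.
\end{proof}

The infimum need not be attained, so the proof covers $\mu = b$, and also $\mu > b$ with the convention $e^{-\infty} = 0$.

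\begin{remark}
The two special cases in which \citet{MA19} estimate $K_u$ can be read off from~\eqref{eq:eigen}, since $P(x,\cdot) \le C P(y,\cdot)$ implies $v_\theta(x) \le C v_\theta(y)$. If the rows of $P$ coincide, then $v_\theta = \one$, so $K_u = 1$ and $L_u = 0$. If $P$ is positive, then $K_u \le \max_{x,y,w} P(x,w)/P(y,w)$, an eigenvector bound that goes back to \citet{Minc70}.
\end{remark}

\subsection{The Role of the Assumptions}\label{sec:assumptions}

The estimate $p^{-Rs}$ can be far larger than $K_u$, but its exponential growth in $R$ cannot be avoided in general.

\begin{example}
On $S = \{1,2,3\}$ let $f$ take the values $0, -R, -1$, where $R \ge 1$, and let
\[
P = \begin{bmatrix} 1/2 & 1/2 & 0 \\ 1/2 & 0 & 1/2 \\ 1/4 & 0 & 3/4 \end{bmatrix}.
\]
Then A\ref{as:1}--A\ref{as:2} hold. Take $e^{-\theta} = 5/6$. Equation~\eqref{eq:eigen} at $x = 3$ gives $\rho(\theta) \ge 5/8$, and at $x = 1$ it gives $(2\rho(\theta) - 1) v_\theta(1) = (5/6)^R v_\theta(2)$. Hence $K_u \ge \frac14 (6/5)^R$.
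\end{example}

Examples 2 and 3 of \citet{MA19} show that $K_u$ can be infinite if either assumption is removed. For the tail bound itself, however, A\ref{as:2} is not needed.

\begin{proposition}\label{prop:A1}
Suppose that the irreducible stochastic matrix $P$ and the function $f$ satisfy A\ref{as:1}, and let $C := (2/p)^{Rs}$. Then for every $q$ and every $n \ge 1$,
\[
\Pr_q (Z_n \ge n \mu) \le C e^{-n \Lambda^*(\mu)}, ~\text{for}~ \mu \ge \pi(f).
\]
\end{proposition}
\begin{proof}
Shift $f$ and $\mu$ so that $b = 0$, fix $\theta \ge 0$, and take $\rho, v, z$ as in~\eqref{eq:z}, whose derivation did not use A\ref{as:2}. Let $M := \tilde{P}_\theta/\rho$ and $H := \{y : e^{\theta f(y)} \ge \rho/2\}$, so that $z \in H$ and $M \one_{S \setminus H} \le \frac12 \one$.

Every $x \in H$ is joined to $z$ by a path with at most $s-1$ steps on which $f \ge R \min\{f(x), f(z)\}$: take a shortest path inside $S_b$ if $x, z \in S_b$, and any shortest path otherwise. At each step the entry of $M$ is at least $p (\rho/2)^R/\rho \ge (p/2)^R$. As in~\eqref{eq:path}, it follows that $v(x) \ge (p/2)^{R(s-1)} p \ge 2/C$. Hence $\one \le \frac{C}{2} v + \one_{S \setminus H}$, and applying $M^n$ gives
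\[
M^n \one \le \tfrac{C}{2} v + \tfrac12 M^{n-1} \one.
\]
By induction $M^n \one \le C \one$. Thus~\eqref{eq:mgf} yields $\E_q [e^{\theta Z_n}] \le C e^{n \Lambda(\theta)}$, and we finish with Markov's inequality and Lemma~\ref{lem:Jensen}.
\end{proof}

\section{Hoeffding Bound}\label{sec:Hoeffding}

The statement of Theorem~\ref{thm:Hoeffding} involves derivatives, so here we need one more standard fact. If a matrix depends analytically on a real parameter, then locally so do any algebraically simple eigenvalue and a suitably scaled eigenvector \citep[Chapter II, \S 1]{Kato66}. Thus $\Lambda$ and the ratios $v_\theta(x)/v_\theta(y)$ are smooth on $\mathbb{R}$. Fix a state $o$ and define
\[
h_\theta(x) := \frac{d}{d\theta} \log \frac{v_\theta(x)}{v_\theta(o)}, \qquad
P_\theta(x,y) := \frac{\tilde{P}_\theta(x,y) v_\theta(y)}{\rho(\theta) v_\theta(x)}.
\]
The matrix $P_\theta$ is irreducible, and by~\eqref{eq:eigen} it is stochastic. Let $\pi_\theta$ be its stationary distribution. The next computation is the one in Lemma 2 of \citet{MA19}, repeated for completeness.

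\begin{lemma}\label{lem:derivatives}
Let $(X,Y)$ have distribution $\pi_\theta(x) P_\theta(x,y)$. Then $\Lambda'(\theta) = \pi_\theta(f)$,
\[
h_\theta - P_\theta h_\theta = P_\theta f - \pi_\theta(f) \one,
\quad\text{and}\quad
\Lambda''(\theta) = \var \left( f(Y) + h_\theta(Y) - h_\theta(X) \right).
\]
\end{lemma}
\begin{proof}
We have $\frac{d}{d\theta} P_\theta(x,y) = P_\theta(x,y) g(x,y)$, where $g(x,y) := f(y) - \Lambda'(\theta) + h_\theta(y) - h_\theta(x)$. Differentiating $\sum_y P_\theta(x,y) = 1$ once and then again gives
\begin{gather*}
\sum_y P_\theta(x,y) g(x,y) = 0, \\
\sum_y P_\theta(x,y) \left( g(x,y)^2 - \Lambda''(\theta) + \tfrac{d}{d\theta} h_\theta(y) - \tfrac{d}{d\theta} h_\theta(x) \right) = 0.
\end{gather*}
Since $X$ and $Y$ have the same law, averaging over $x \sim \pi_\theta$ gives $\Lambda'(\theta) = \pi_\theta(f)$ and $\Lambda''(\theta) = \E [g(X,Y)^2] = \var g(X,Y)$. The first of the two equations is then the identity for $h_\theta - P_\theta h_\theta$.
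\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Hoeffding}]
Fix $\theta \ge 0$, write $h$ for $h_\theta$, and let $z$ be the state in~\eqref{eq:z}. By Lemma~\ref{lem:derivatives} we have $\|h - P_\theta h\|_\infty \le b-a$, and so $\|h - P_\theta^m h\|_\infty \le m(b-a)$. Dividing~\eqref{eq:path} by $v_\theta(x) \le 1$ shows that for each $x$ there is an $m < s$ with $P_\theta^m(x,z) \ge p^{Rs}$. If $x$ maximizes $h$, then
\[
p^{Rs} \left( h(x) - h(z) \right) \le \sum_y P_\theta^m(x,y) \left( h(x) - h(y) \right) \le s(b-a).
\]
The same applies to $-h$, so $\max h - \min h \le 2s(b-a) p^{-Rs}$. From the identity
\[
\frac{d}{d\theta} \frac{v_\theta(y)}{v_\theta(x)} = \frac{v_\theta(y)}{v_\theta(x)} \left( h(y) - h(x) \right)
\]
we obtain both $L_u \le 2s(b-a) p^{-2Rs}$ and $|h(y) - h(x)| \le K_u L_u$. By Lemma~\ref{lem:derivatives}, $\Lambda''(\theta)$ is therefore the variance of a random variable confined to an interval of length $b - a + 2K_uL_u$, whence $\sigma_u^2 \le (b - a + 2K_uL_u)^2/4$.

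Taylor's theorem gives $\Lambda(\theta) \le \theta \pi(f) + \sigma_u^2 \theta^2/2$ for $\theta \ge 0$. The last inequality in~\eqref{eq:z} says that $\Lambda(\theta) \ge \theta b + \log p$, and $\pi(f) < b$, so $\sigma_u^2 > 0$. The choice $\theta = (\mu - \pi(f))/\sigma_u^2$ now shows that $\Lambda^*(\mu) \ge (\mu - \pi(f))^2/(2\sigma_u^2)$, and Theorem~\ref{thm:Chernoff} completes the proof.
\end{proof}

\section{A Uniform Multiplicative Ergodic Theorem}\label{sec:ergodic}

Finally, reversing the inequalities in~\eqref{eq:upper} recovers Theorem 3 of \citet{MA19}, whose constant is now estimated by Proposition~\ref{prop:ratio}.

\begin{theorem}
Let $P$ be an irreducible stochastic matrix that satisfies A\ref{as:1}--A\ref{as:2} with both $f$ and $-f$, and let $K := \max\{K_u, K_l\}$. Then for every $q$ and every $n \ge 1$,
\[
\sup_{\theta \in \mathbb{R}} \left| \frac1n \log \E_q \left[ e^{\theta Z_n} \right] - \Lambda(\theta) \right| \le \frac{\log K}{n}.
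\]
\end{theorem}
\begin{proof}
For $\theta \ge 0$ the upper bound is~\eqref{eq:upper}. Since $\one \ge v_\theta \ge \one/K_u$, we also have $\E_q [e^{\theta Z_n}] \ge q\tran \tilde{P}_\theta^n v_\theta \ge e^{n\Lambda(\theta)}/K_u$. For $\theta \le 0$ replace $(\theta, f)$ by $(-\theta, -f)$.
\end{proof}

\end{document}
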